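\documentclass[letterpaper, 10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Polynomial Acceleration in Every Proper Hereditary Class\\ of Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which non-potential games admit accelerated equilibrium seeking. Nesterov's ODE diverges on a quadratic game as soon as the pseudo-gradient matrix has a non-real eigenvalue. For general strongly monotone games, the cost of equilibrium seeking is linear in the condition number $\kappa$.

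We show that a bounded number of rotating modes, however strong, does not force this linear cost. Suppose that the pseudo-gradient is $C^1$, Lipschitz and strongly monotone, and that at each point at most $k$ phases of its Jacobian exceed an angle $\theta<\pi/2$. Put $q=(k+1)/\cos\theta$. A deterministic method reduces a known bound on the distance to equilibrium by a factor $\varepsilon$ with $O(q^{11}\kappa^{1-c}\log(1/\varepsilon))$ pseudo-gradient evaluations, where $c=\Omega(1/(q^2\log 2q))$. The bound is global and independent of the number of players. The planes of rotation are unknown and may vary from point to point.

A dichotomy follows for every class of Jacobians that is closed under linear substitutions and the addition of convex quadratic potentials. Either the class contains all matrices with positive definite symmetric part, or its nonlinear games can be solved with $O(\kappa^{1-c}\log(1/\varepsilon))$ evaluations for some $c>0$. The saving $c$ that we obtain is very small and is not claimed to be optimal.
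\end{abstract}

\section{Introduction}
Nesterov's method \cite{nesterov1983} minimizes a smooth strongly convex function of condition number $\kappa$ with $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Its continuous-time model \cite{su2016}, applied to the pseudo-gradient $F$ of an $N$-player game, gives the accelerated gradient dynamics (NAGD)
\begin{equation}
\ddot x(t)+\frac3t\dot x(t)+F(x(t))=0. \label{eq:nagd}
\end{equation}
For $F(x)=Gx$, Paek \cite[Thm.~3]{paek2026} proved that almost every trajectory grows exponentially if $G$ has an eigenvalue outside $\R_{\ge0}$. That work lists nonlinear games, and momentum methods for wider classes of games, as open directions.

No method can accelerate all games. For general strongly monotone games, the $O(\kappa\log(1/\varepsilon))$ cost of the extragradient method \cite{korpelevich1976} is optimal \cite{zhang2022}. This paper locates the obstruction. One rotating mode destabilizes \eqref{eq:nagd}, but a cost linear in $\kappa$ requires arbitrarily many modes that are arbitrarily close to pure rotations \emph{at the same action profile}.

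\subsection{Contributions}
We consider monotone, Lipschitz, $C^1$ pseudo-gradients whose Jacobian has, at each point, at most $k$ phases above a fixed $\theta<\pi/2$. We count evaluations of $F$, and the method may use $k$ and $\theta$.

First, we obtain a polynomial saving over the optimal bounds for general monotone games. With Lipschitz constant $L$ and a feasible set of radius $R$, a gap of $LR^2/K$ costs $O(K^{1-c})$ evaluations (Theorem~\ref{thm:monotone}). Under strong monotonicity, the cost is $O(\kappa^{1-c}\log(1/\varepsilon))$ (Theorem~\ref{thm:strong}). Both $1/c$ and the implied constants are bounded by polynomials in $(k+1)/\cos\theta$.

Second, the hypothesis is necessary for such a saving among \emph{hereditary} classes, those closed under linear substitutions and the addition of convex quadratic potentials. Such a class admits polynomial acceleration exactly when it omits at least one strongly monotone quadratic game (Theorem~\ref{thm:dichotomy}). These results decide when acceleration is possible. They do not identify the best exponent or provide a practical algorithm.

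\subsection{Related Work}
Instability of \eqref{eq:nagd} without a potential is studied in \cite{ochoa2025,paek2026}. For linear problems, polynomial approximation gives accelerated rates on suitable spectral shapes \cite{azizian2020,chen2026}. Krylov methods can exploit an antisymmetric part of low rank \cite{beckermann2008}, and methods for matrix games can learn and remove large singular directions \cite{karmarkar2025}. These techniques work with a fixed matrix.

For nonlinear problems, Lee, Ryu and Yun \cite{lee2026} accelerate the potential part of a monotone operator, given separate oracles for the two parts. Their cost is linear in the Lipschitz constant of the remainder. The optimal bounds of Podlipnova et al.~\cite{podlipnova2026} for saddle-point problems are likewise linear in the norm of the coupling. Neither result gives a saving for one strong rotation. Fomin and Gasnikov \cite{fomin2026} treat saddle-point problems with a known block of small dimension. We know of no earlier $o(\kappa)$ bound for nonlinear games with even a single unknown, moving plane of rotation.

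We use the matrix phases of \cite{wang2020}. For $k=0$, our hypothesis is a form of angle-boundedness \cite{brezis1975}. The method builds on Nemirovski's subspace searches \cite{nemirovsky1983}, ergodic inexact proximal steps \cite{monteiro2010}, accuracy certificates \cite{nemirovski2010}, and cutting planes for nonexpansive maps \cite{huang1999}. Turning one strict improvement into a power saving is an idea familiar from Banach space theory \cite{maurey1976}. The new ingredients are Lemmas~\ref{lem:rigid} and~\ref{lem:gain}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the class of games. Section~\ref{sec:cuts} shows that $T$ proximal steps can do the work of $T+1$. Section~\ref{sec:main} derives the complexity bounds and the dichotomy. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
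We write $\|\cdot\|$ for the Euclidean and operator norms, $t_+=\max(t,0)$, and $\sgn 0=0$. For a real square matrix $G$, let $G_s=(G+G^\top)/2$ and $G_a=(G-G^\top)/2$. We put $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Phases and Type}
If $G_s\succ0$, the normal form of the skew-symmetric matrix $G_s^{-1/2}G_aG_s^{-1/2}$ gives
\begin{equation}
G=Y^\top\bigl[(I_2+t_1J)\oplus\dots\oplus(I_2+t_mJ)\oplus I\bigr]Y \label{eq:normal}
\end{equation}
with $Y$ invertible and all $t_a>0$. The angles $\arctan t_a$ are the positive \emph{phases} of $G$. If $G$ is normal, they are the positive arguments of its eigenvalues.

\begin{definition}[Type]
Let $k\ge0$ be an integer and $0\le\theta<\pi/2$. A real matrix $G$ with $G_s\succeq0$ has \emph{type $(k,\theta)$} if the Hermitian matrix $\sin\theta\,G_s+i\cos\theta\,G_a$ has at most $k$ negative eigenvalues.
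\end{definition}

Equivalently, the form
\begin{equation}
w\longmapsto\Re\bigl((\sin\theta+i\cos\theta)\,w^*Gw\bigr) \label{eq:form}
\end{equation}
is negative definite on no complex subspace of dimension $k+1$. For $G_s\succ0$, this says that at most $k$ phases exceed $\theta$. Type $(k,0)$ means $\operatorname{rank}G_a\le2k$. Adding a symmetric positive semidefinite matrix preserves the type.

\subsection{Games and the Cost of Equilibrium Seeking}
Player $i$ chooses $x_i$ and has cost $J_i(x)$, and $F_i=\partial J_i/\partial x_i$. Profiles lie in a nonempty closed convex set $X\subset\R^N$, and $F$ is $C^1$ near $X$. We assume
\begin{equation}
DF(x)_s\succeq\mu I,\qquad\|DF(x)\|\le L\qquad(x\in X), \label{eq:assume}
\end{equation}
where $\mu\ge0$ and $L>0$. If $\mu>0$, put $\kappa=L/\mu$. The game \emph{has type $(k,\theta)$} if $DF(x)$ has this type for every $x\in X$.

An equilibrium is a point $x^\star\in X$ with $\ip{F(x^\star)}{u-x^\star}\ge0$ for all $u\in X$. When $X$ is a product, these are the Nash equilibria. A method knows $X,L,\mu,k,\theta$ and may evaluate $F$ at points of $X$. Its \emph{cost} is the number of evaluations. Other computations are not counted.

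Given $(k,\theta)$, let
\begin{equation}
q=\frac{k+1}{\cos\theta},\qquad\eta=\frac1{60000\,q},\qquad\rho=T^{-1/2}, \label{eq:param}
\end{equation}
where $T$ is the least multiple of $8(k+1)$ with $T\ge(600/\eta)^2$. Thus $T=O(q^2)$ and $\rho\le\eta/600$.

\section{Cuts and Their Amplification}
\label{sec:cuts}

In this section, the game has type $(k,\theta)$, and $C\subset X$ is a nonempty compact convex set contained in $\{\|u\|\le R\}$. A field is \emph{admissible} if it has the form $A(x)=F(x)+Mx+b$, where $M=M^\top\succeq0$ and $b$ are known. Admissible fields are monotone, and their Jacobians have type $(k,\theta)$.

\subsection{Mixtures and Cuts}
A \emph{mixture} $y$ is a random point of $C$ that takes finitely many values. Put $\bar y=\Ex y$ and
\[
\cL^A_y(u)=\Ex\ip{A(y)}{u-y}.
\]
This function is affine in $u$ and in the law of $y$. Taking $y$ and $y'$ independent gives
\begin{equation}
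\cL^A_y(\bar y')+\cL^A_{y'}(\bar y)=-\Ex\ip{A(y)-A(y')}{y-y'}\le0. \label{eq:pair}
\end{equation}
In particular, $\cL^A_y(u)\le\ip{A(u)}{u-\bar y}$ for $u\in C$. Mixtures only record weighted averages, and the method uses no randomness.

\begin{definition}[Cut]
Let $V\subset\R^N$ be a subspace and $\lambda,\delta>0$. A \emph{$(\lambda,\delta)$-cut for $(A,V)$} consists of a mixture $y$, a vector $f\perp V$ and a number $\gamma$ such that
\begin{gather}
\cL^A_y(u)\ge\ip fu+\gamma-\delta\qquad(u\in C), \label{eq:cut1}\\
\lambda\|f\|^2\le\gamma,\qquad|\ip f{\bar y}|\le\sqrt T\,\gamma. \label{eq:cut2}
\end{gather}
\end{definition}

The model is a proximal step of length $\lambda$ in which motion along $V$ is not penalized. Let $P$ be the orthogonal projector onto $V^\perp$. A point $y\in C$ with $A(y)+Py/\lambda=0$ gives a cut with $f=A(y)$ and $\gamma=\lambda\|f\|^2$. Short steps of this kind are cheap when $\dim V$ is small.

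\begin{lemma}[Short cuts]
\label{lem:base}
Let $A$ be admissible and $2L$-Lipschitz on $C$, and let $0<\sigma\le1$. A $(1/(4L),\,12\sigma LR^2)$-cut for $(A,V)$ can be computed at cost $O((1+\dim V)\log^2(2/\sigma))$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{A Forbidden Pattern}
A skew-symmetric linear field can have arbitrarily long sequences of points with $\ip{A(x_j)}{x_l-x_j}=\sgn(j-l)$. An admissible field cannot approximate this pattern, even on average. This is the only place where the type is used.

\begin{lemma}[Rigidity]
\label{lem:rigid}
For every admissible $A$, all mixtures $y_1,\dots,y_T$ and every $\gamma>0$,
\[
\frac1{T^2}\sum_{j,l=1}^T\Bigl(\gamma\sgn(j-l)-\cL^A_{y_j}(\bar y_l)\Bigr)_+\ge\eta\gamma .
\]
\end{lemma}

\begin{proof}
We use only that $DA$ has type $(k,\theta)$ on $C$. After dividing $A$ by $\gamma$, we may therefore take $\gamma=1$. Suppose that the inequality fails. Let $Y=[\bar y_1\cdots\bar y_T]$ and $\Sigma_{jl}=\sgn(j-l)$.

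\emph{Step 1: on a cube, $A$ is close to a rotation.} Let $p,p'$ be probability vectors with entries at most $2/T$. By the consequence of \eqref{eq:pair} noted above,
\[
\ip{A(Yp)}{Y(p-p')}\ge\sum_{j,l}p'_jp_l\,\cL^A_{y_j}(\bar y_l)\ge\ip{p'}{\Sigma p}-4\eta .
\]
Since $\ip p{\Sigma p}=0$, this reads
\begin{equation}
\ip{Y^\top A(Yp)+\Sigma p}{p-p'}\ge-4\eta. \label{eq:near}
\end{equation}

Let $d=4(k+1)$. Split $\{1,\dots,T\}$ into $d/2$ consecutive groups, each made of four consecutive blocks of length $T/(2d)$. Define $U\in\R^{T\times d}$ with two columns for each group. The first is $1/(2T)$ on block one of the group and $-1/(2T)$ on block three. The second is $1/(2T)$ on block two and $-1/(2T)$ on block four. All other entries are zero.

Each column sums to zero, and $\Sigma$ is constant between two distinct groups. Hence $U^\top\Sigma U$ is block diagonal. The upper right entry of each $2\times2$ block is
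\[
\frac{\sgn(1-2)-\sgn(1-4)-\sgn(3-2)+\sgn(3-4)}{16d^2}=-\frac1{8d^2}.
\]
Thus $U^\top\Sigma U=-J_d/(8d^2)$, where $J_d=J\oplus\dots\oplus J$.

For $\zeta\in[-2,2]^d$, the vector $p(\zeta)=\mathbf1/T+U\zeta$ is a probability vector with entries at most $2/T$. Put
\[
H(\zeta)=U^\top\bigl[Y^\top A(Yp(\zeta))+\Sigma p(\zeta)\bigr].
\]
This map is $C^1$ and monotone, and
\begin{equation}
(YU)^\top DA(Yp(\zeta))\,(YU)=DH(\zeta)+\frac{J_d}{8d^2}. \label{eq:DH}
\end{equation}
By \eqref{eq:near}, $\ip{H(\zeta)}{\zeta-\zeta'}\ge-4\eta$ for $\zeta,\zeta'\in[-2,2]^d$. Taking $\zeta'=\zeta+\sgn H(\zeta)$, with signs taken coordinatewise, gives
\[
\|H(\zeta)\|_1\le4\eta\qquad(\zeta\in[-1,1]^d).
\]

\emph{Step 2: at some point, $DH$ is small on a large subspace.} Let $\alpha=576\eta/d$. The map $\zeta\mapsto\zeta+H(\zeta)/\alpha$ is injective. It sends $[-1,1]^d$ into the set of points at $\ell_1$-distance at most $d/144$ from that cube. Sorting these points by the number $j$ of coordinates outside $[-1,1]$, we find that this set has volume
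\[
2^d\sum_{j=0}^d\binom dj\frac{(d/144)^j}{j!}\le2^d\sum_{j\ge0}\Bigl(\frac{(d/12)^j}{j!}\Bigr)^2\le2^de^{d/6}.
\]
By the change of variables formula, some $\zeta$ satisfies
\[
|\det(I+DH(\zeta)/\alpha)|\le e^{d/6}<2^{d/4}.
\]
Monotonicity makes every singular value of $I+DH(\zeta)/\alpha$ at least $1$. Hence fewer than $d/4$ of them exceed $2$. It follows that $\|DH(\zeta)w\|\le3\alpha\|w\|$ on a subspace of $\C^d$ of dimension greater than $3d/4$.

\emph{Step 3: too many large phases.} Intersect that subspace with $\{w:J_dw=iw\}$, which has dimension $d/2$. The intersection has dimension greater than $d/4=k+1$. On it, the form \eqref{eq:form} of the matrix \eqref{eq:DH} is at most
\[
\Bigl(3\alpha-\frac{\cos\theta}{8d^2}\Bigr)\|w\|^2=\Bigl(\frac{55296}{60000}-1\Bigr)\frac{\cos\theta}{8d^2}\|w\|^2,
\]
so it is negative definite. Therefore $YU$ is injective on the intersection, and the form \eqref{eq:form} of $DA(Yp(\zeta))$ is negative definite on its image. This contradicts the type.
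\end{proof}

\subsection{Gaining One Step}
Let $A$ be admissible, let $P$ be the orthogonal projector onto $V^\perp$, and put
\begin{equation}
B(x)=A(x)+\beta Px,\qquad\beta=\frac1{T(T+1)\lambda}. \label{eq:reg}
\end{equation}
For $j=1,\dots,T$, let $(y_j,f_j,\gamma_j)$ be any $(\lambda,\delta)$-cut for $(B-m_j,V_j)$, where
\begin{equation}
m_j=\frac\rho T\sum_{i<j}f_i,\qquad V_j=V+\operatorname{span}\{\bar y_i,f_i:i<j\}. \label{eq:method}
\end{equation}
The subspaces make the vectors $f_j$ mutually orthogonal. The shift $m_j$ is a small momentum term.

\begin{lemma}[Amplification]
\label{lem:gain}
From these $T$ cuts one can compute, at no further cost, a $((T+1)\lambda,\,T^3\delta)$-cut for $(A,V)$.
\end{lemma}

Without momentum, plain averaging would turn $\lambda$ into $T\lambda$. The proof improves on this in two ways. Reweighting gains when the $\gamma_j$ are unequal, and momentum gains when \eqref{eq:pair} has slack. If both gains were small, the cuts would form the forbidden pattern.

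\begin{proof}
Steps 1--4 construct a mixture $y$, a vector $g\perp V$ and a number $\gamma'$ such that
\begin{equation}
\cL^B_y(u)\ge\ip gu+\gamma'-T^3\delta\quad(u\in C),\qquad\gamma'\ge(T+3)\lambda\|g\|^2. \label{eq:goal}
\end{equation}

\emph{Step 1: normalization.} Let $\bar\gamma=T^{-1}\sum_j\gamma_j$. If $\rho\bar\gamma\le\delta$, take $y=y_1$, $g=f_1$ and $\gamma'=(T+3)\gamma_1$. Then \eqref{eq:goal} holds, because $m_1=0$, $\gamma_1\le T^{3/2}\delta$ and $1+(T+3)T^{3/2}\le T^3$.

From now on assume $\delta<\rho\bar\gamma$. Define
\[
c_j=\frac{\gamma_j}{\bar\gamma},\qquad z_{ij}=-\frac{\ip{f_i}{\bar y_j}}{\bar\gamma},\qquad r_{jl}=\frac\rho T\sum_{i<j}(z_{ij}-z_{il}).
\]
By \eqref{eq:method}, $z_{ij}=0$ for $i>j$. By \eqref{eq:cut2}, $|z_{jj}|\le c_j/\rho$. For the $j$-th cut, \eqref{eq:cut1} says that
\begin{equation}
\cL^B_{y_j}(u)\ge\ell_j(u)-\delta,\qquad\ell_j(u):=\ip{f_j}u+\gamma_j+\ip{m_j}{u-\bar y_j}, \label{eq:ell}
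\end{equation}
and we have
\begin{equation}
\ell_j(\bar y_l)/\bar\gamma=c_j-z_{jl}+r_{jl}. \label{eq:values}
\end{equation}
The distance from the forbidden pattern is measured by
\[
\Delta=\frac1T\sum_j|c_j-1|\le2,\qquad\Xi=\frac1{T^2}\sum_{i<j}|z_{ij}-2|.
\]
Since $T^{-2}\sum_j|z_{jj}|\le\rho$, we have
\begin{equation}
Z:=\frac1{T^2}\sum_{i,j}|z_{ij}|\le2+\Xi,\qquad\frac1{T^2}\sum_{j,l}|r_{jl}|\le2\rho Z. \label{eq:Z}
\end{equation}

\emph{Step 2: rigidity and monotonicity.} Apply Lemma~\ref{lem:rigid} to $B$ with $\gamma=\bar\gamma$. The number $c_j-z_{jl}-\sgn(j-l)$ equals $c_j-1$ for $l<j$, and $(c_j-1)-(z_{jl}-2)$ for $l>j$. On the diagonal, $T^{-2}\sum_j|c_j-z_{jj}|\le2\rho$. By \eqref{eq:ell}--\eqref{eq:Z},
\[
\eta\le\Delta+\Xi+2\rho+2\rho Z+\rho\le\Delta+2\Xi+7\rho.
\]
Put $\Xi_1=\min(\Xi,1)$. As $\eta\ge600\rho$, we get $\Delta+2\Xi_1\ge593\rho$, and hence
\begin{equation}
\Delta+\Xi_1/2\ge148\rho. \label{eq:defect}
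\end{equation}

For $i<j$, \eqref{eq:pair}, \eqref{eq:ell} and \eqref{eq:values} give $c_i+c_j-z_{ij}+r_{ij}+r_{ji}\le2\rho$. Therefore
\[
(2-z_{ij})_+\le|c_i-1|+|c_j-1|+|r_{ij}|+|r_{ji}|+2\rho,
\]
and $T^{-2}\sum_{i<j}(2-z_{ij})_+\le\Delta+2\rho Z+\rho$. Let $t_i=(T-i)/T$, with mean $\bar t=T^{-2}\binom T2$. The identity $z=2+|z-2|-2(2-z)_+$ yields
\begin{equation}
\frac1{T^2}\sum_{i<j}z_{ij}\ge2\bar t+\Xi-2\Delta-4\rho Z-2\rho. \label{eq:sumz}
\end{equation}

\emph{Step 3: averaging.} Let $s_j=\sgn(1-c_j)$, with mean $\bar s$. Then
\begin{equation}
\frac1T\sum_js_jc_j=\bar s-\Delta\in[-1,1]. \label{eq:sc}
\end{equation}
Put $w_j=1+5\rho s_j$ and $W=1+5\rho\bar s$. Let $y$ equal $y_j$ with probability $w_j/(TW)$. Averaging \eqref{eq:ell} gives $\cL^B_y(u)\ge\ip gu+\gamma'-\delta$, where
\begin{align*}
g&=\frac1{TW}\sum_ia_if_i, & a_i&=w_i+\frac\rho T\sum_{j>i}w_j,\\
\gamma'&=\frac{\bar\gamma E}W, & E&=\frac1T\sum_jw_jc_j+\frac\rho{T^2}\sum_{i<j}w_jz_{ij}.
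\end{align*}
The $f_i$ are orthogonal to $V$ and to each other. Thus $g\perp V$ and
\[
\lambda\|g\|^2\le\frac{\bar\gamma Q}{TW^2},\qquad Q:=\frac1T\sum_ia_i^2c_i.
\]
Since $(T+3)/T=1+3\rho^2$, \eqref{eq:goal} follows once we show $EW\ge(1+3\rho^2)Q$.

\emph{Step 4: the gain.} Replacing $w_j$ by $1$ changes $T^{-2}\sum_{i<j}w_jz_{ij}$ by at most $5\rho Z$. Also $9\rho Z\le18\rho+\Xi/2$. Hence \eqref{eq:sumz} and \eqref{eq:sc} give
\[
E\ge E_0:=1+5\rho(\bar s-\Delta)+\rho\bigl(2\bar t+\Xi_1/2-2\Delta\bigr)-20\rho^2.
\]
Because $|E_0-1|\le10\rho$ and $|W-1|\le5\rho$,
\[
EW\ge E_0W\ge E_0+5\rho\bar s-50\rho^2.
\]
Next, $a_i-1\le5\rho s_i+\rho t_i+5\rho^2$ and $(a_i-1)^2\le38\rho^2$. Using $T^{-1}\sum_it_ic_i\le\bar t+\Delta$, we obtain
\[
Q\le1+10\rho(\bar s-\Delta)+2\rho(\bar t+\Delta)+48\rho^2\le2.
\]
In particular $(1+3\rho^2)Q\le Q+6\rho^2$. On subtracting, the terms in $\bar s$ and $\bar t$ cancel:
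\[
EW-(1+3\rho^2)Q\ge\rho\,(\Delta+\Xi_1/2)-124\rho^2.
\]
The right side is positive by \eqref{eq:defect}. This proves \eqref{eq:goal}.

\emph{Step 5: removing the regularization.} Put $p=P\bar y$, $f=g-\beta p$ and $\gamma=\gamma'+\beta\|p\|^2$. Then $f\perp V$, and Jensen's inequality gives
\[
\cL^A_y(u)=\cL^B_y(u)-\beta\ip pu+\beta\,\Ex\|Py\|^2\ge\ip fu+\gamma-T^3\delta.
\]
By the Cauchy--Schwarz inequality and $T\ge3$,
\[
\|f\|^2\le\Bigl(\frac1{(T+3)\lambda}+\beta\Bigr)\Bigl((T+3)\lambda\|g\|^2+\beta\|p\|^2\Bigr)\le\frac\gamma{(T+1)\lambda}.
\]
Finally, $|\ip f{\bar y}|\le\|f\|\|p\|\le\gamma/\sqrt{(T+1)\lambda\beta}=\sqrt T\,\gamma$.
\end{proof}

\section{Main Results}
\label{sec:main}

With $T$ as in \eqref{eq:param}, define
\begin{equation}
c(k,\theta)=\frac{\log(1+1/T)}{2\log(T+1)}=\Omega\Bigl(\frac1{q^2\log2q}\Bigr). \label{eq:c}
\end{equation}

\subsection{Monotone Games}
\begin{theorem}[Acceleration of the gap]
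\label{thm:monotone}
Let the game satisfy \eqref{eq:assume} with $\mu\ge0$ and have type $(k,\theta)$. Let $C\subset X$ be a known nonempty compact convex set inside a known ball of radius $R$, and let $K\ge1$. A deterministic method of cost $O(q^{11}K^{1-c(k,\theta)})$ returns a mixture $y$ with
\[
\ip{F(u)}{\bar y-u}\le\Ex\ip{F(y)}{y-u}\le\frac{LR^2}K\qquad\text{for all }u\in C.
\]
\end{theorem}

For general monotone games, the same guarantee costs $O(K)$ \cite{nemirovski2004}.

\begin{proof}
Translate so that the ball is centered at $0$. Let $s\ge1$ be the least integer with $(T+1)^s\ge2K$. Put
\[
\sigma=\frac{T^{-3s}(T+1)^{-s}}{12},\qquad\lambda_n=\frac{(T+1)^n}{4L},\qquad\delta_n=12\sigma LR^2\,T^{3n}.
\]
We compute a $(\lambda_s,\delta_s)$-cut for $(F,\{0\})$ recursively. A call of level $n\ge1$ makes the $T$ calls \eqref{eq:method} of level $n-1$ and combines them by Lemma~\ref{lem:gain}. A call of level $0$ uses Lemma~\ref{lem:base}.

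Every field in the recursion is admissible. By \eqref{eq:reg}, level $n$ adds at most $1/(T\lambda_n)$ to the Lipschitz constant, and these terms sum to at most $4L/T^2\le L$. So Lemma~\ref{lem:base} applies at level $0$. Each level adds at most $2T$ to $\dim V$, so $\dim V\le2Ts$ throughout.

For the final cut and every $u\in C$,
\[
\Ex\ip{F(y)}{y-u}\le R\|f\|-\lambda_s\|f\|^2+\delta_s\le\frac{R^2}{4\lambda_s}+\delta_s=\frac{2LR^2}{(T+1)^s}\le\frac{LR^2}K.
\]
The other inequality in the theorem is monotonicity.

There are $T^s$ calls of level $0$, and $\log(2/\sigma)=O(s\log T)$. The total cost is thus $O(s^3T^{s+1}\log^2T)$. Writing $c=c(k,\theta)$, we have
\[
T^s\le2K(T+1)(1+1/T)^{-s},\qquad(1+1/T)^{-s/2}=(T+1)^{-cs}\le K^{-c},
\]
and $s^3(1+1/T)^{-s/2}=O(T^3)$. Hence the cost is $O(T^5\log^2T\cdot K^{1-c})=O(q^{11}K^{1-c})$.
\end{proof}

\subsection{Strongly Monotone Games}
Let $\mu>0$ and $0<\varepsilon\le1/2$. A method \emph{solves the game to accuracy $\varepsilon$} if, given $x_0\in X$ and $R\ge\|x_0-x^\star\|$, it returns a point within distance $\varepsilon R$ of the unique equilibrium $x^\star$.

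\begin{theorem}[Acceleration of the linear rate]
\label{thm:strong}
Let the game satisfy \eqref{eq:assume} with $\mu>0$ and have type $(k,\theta)$. A deterministic method solves it to accuracy $\varepsilon$ at cost
\[
O\bigl(q^{11}\,\kappa^{1-c(k,\theta)}\log(1/\varepsilon)\bigr).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:monotone} with $C=X\cap\{\|u-x_0\|\le R\}$ and $K=4\kappa$. We have $x^\star\in C$ and $\ip{F(x^\star)}{y-x^\star}\ge0$, so
\[
\mu\|\bar y-x^\star\|^2\le\mu\,\Ex\|y-x^\star\|^2\le\Ex\ip{F(y)}{y-x^\star}\le\mu R^2/4.
\]
Replace $(x_0,R)$ by $(\bar y,R/2)$ and repeat, for $\lceil\log_2(1/\varepsilon)\rceil$ rounds in all.
\end{proof}

\begin{corollary}[Few planes of rotation]
\label{cor:rank}
Suppose that \eqref{eq:assume} holds with $\mu>0$ and that $\operatorname{rank}(DF(x)-DF(x)^\top)\le2k$ for all $x\in X$, where $k\ge1$. Then accuracy $\varepsilon$ costs $O(k^{11}\kappa^{1-c}\log(1/\varepsilon))$, with $c=\Omega(1/(k^2\log2k))$.
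\end{corollary}

\begin{remark}[Spectral shapes do not explain the saving]
Matrices of type $(1,0)$ that satisfy \eqref{eq:assume} can have an eigenvalue anywhere in the disc with diameter $[\mu,L]$. By the maximum principle, a polynomial of degree $n$ that equals $1$ at $0$ has modulus at least $((\kappa-1)/(\kappa+1))^n$ somewhere on this disc. Hence no linear momentum method whose scalar coefficients are fixed in advance attains Corollary~\ref{cor:rank}, even on quadratic games.
\end{remark}

\subsection{Hereditary Classes}
\begin{definition}[Hereditary class]
Let $\cG_{\rm all}$ be the set of real square matrices $G$, of all sizes, with $G_s\succ0$. A nonempty set $\cG\subset\cG_{\rm all}$ is \emph{hereditary} if it contains every matrix of $\cG_{\rm all}$ of the form $Y^\top GY+M$, where $G\in\cG$, $Y$ is a real rectangular matrix and $M=M^\top\succeq0$. It is \emph{proper} if $\cG\ne\cG_{\rm all}$. A game \emph{belongs to $\cG$} if it satisfies \eqref{eq:assume} with $\mu>0$ and $DF(x)\in\cG$ for all $x\in X$.
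\end{definition}

Here $Y$ is a linear substitution of the actions, and $M$ adds a common convex quadratic term to all costs. The symmetric positive definite matrices, which describe potential games, form the smallest hereditary class (take $Y=0$).

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $\cG$ be hereditary.
\begin{enumerate}
\item[(a)] If $\cG$ is proper, then all its members have one common type $(k,\theta)$. Consequently there are $c_\cG,C_\cG>0$ and a deterministic method that solves every game belonging to $\cG$ to accuracy $\varepsilon$ at cost at most $C_\cG\,\kappa^{1-c_\cG}\log(1/\varepsilon)$.
\item[(b)] If $\cG=\cG_{\rm all}$ and $\kappa>1$, then every deterministic method has worst-case cost, over all $N$, at least $\frac18(\kappa-1)\log(1/\varepsilon)-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~(a), choose $G_0\in\cG_{\rm all}\setminus\cG$. Let $t_1,\dots,t_m$ be the numbers in its normal form \eqref{eq:normal}. We have $m\ge1$, since $G_0$ is not symmetric. Put $k=m-1$ and $\tan\theta=\max_at_a$.

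Suppose that some $G\in\cG$ does not have type $(k,\theta)$. Its normal form then has $m$ blocks $I_2+t'_aJ$ with $t'_a>t_a$. By a substitution, $\cG$ contains the direct sum of these blocks. Rescaling the coordinates of each block turns it into $(t_a/t'_a)I_2+t_aJ$. Padding with zero rows and columns and adding a nonnegative diagonal matrix, we reach the normal form of $G_0$. One more substitution gives $G_0\in\cG$, a contradiction. The cost bound now follows from Theorem~\ref{thm:strong}.

Part~(b) is classical \cite{nemirovsky1983,zhang2022}, and we recall the argument. Let $X=\R^N$ and $x_0=0$. For an orthonormal basis $u_1,\dots,u_N$, define $S$ by $Su_i=u_{i+1}$ and $Su_N=0$, and put
\[
F(x)=\mu x+\tfrac12(L-\mu)(x-Sx)-u_1.
\]
This field satisfies \eqref{eq:assume}. The coordinates of $x^\star$ are proportional to $\varrho^i$, where $\varrho=(\kappa-1)/(\kappa+1)$. In particular, $R=\|x^\star\|$ does not depend on the basis.

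Given a method of cost $n$, take $N\ge4n+4$ and choose the basis while the method runs. Fix $u_1$. At query $j$, choose $u_{2j}$ so that the query lies in $\operatorname{span}(u_1,\dots,u_{2j})$, and then choose any further basis vector $u_{2j+1}$. These choices determine the answer. In the same way, we arrange that the output lies in $\operatorname{span}(u_1,\dots,u_{2n+2})$. Its error is then at least $\varrho^{2n+2}R/\sqrt2$. The claim follows from $\log(1/\varrho)\le2/(\kappa-1)$ and $\sqrt2\,\varepsilon\le\sqrt\varepsilon$.
\end{proof}

\begin{remark}[Comparison with Nesterov's ODE]
\label{rem:ode}
By \eqref{eq:normal}, a hereditary class with a non-symmetric member contains $I_2+tJ$ for some $t>0$. This matrix has eigenvalues $1\pm it$, so \eqref{eq:nagd} is exponentially unstable on the corresponding game \cite[Thm.~3]{paek2026}. Thus NAGD fails on every hereditary class except the smallest, while polynomial acceleration is possible on every hereditary class except the largest.
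\end{remark}

\subsection{Summary}
Table~\ref{tab:summary} combines Theorem~\ref{thm:dichotomy} and Remark~\ref{rem:ode} with the known potential case \cite{nesterov1983,paek2026}.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Equilibrium Seeking in Hereditary Classes}
\label{tab:summary}
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Class} & \textbf{NAGD on its quadratic games} & \textbf{Cost on its nonlinear games}\\
\hline
Symmetric matrices & converges & $O(\sqrt\kappa\log(1/\varepsilon))$\\
\hline
Any other proper class $\cG$ & unstable on some & at most $C_\cG\,\kappa^{1-c_\cG}\log(1/\varepsilon)$\\
\hline
$\cG_{\rm all}$ & unstable on some & $\Theta(\kappa\log(1/\varepsilon))$ for large $\kappa$\\
\hline
\end{tabular}
\end{table}

\section{Examples}
\label{sec:examples}

Theorems~\ref{thm:monotone} and~\ref{thm:strong} apply to the following games whenever \eqref{eq:assume} holds. The method needs only values of $F$, and it need not know the decompositions below.

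\subsection{Games with Nonlinear Aggregates}
Suppose that $F_i(x)=\varphi_i(x_i,a(x))$ for $C^1$ functions $\varphi_i$ and a $C^1$ aggregate $a:\R^N\to\R^k$. Then $DF(x)$ is a diagonal matrix plus a matrix of rank at most $k$. The game has type $(k,0)$.

\subsection{Zero-Sum Games with Interaction of Low Rank}
For a convex--concave $C^2$ function $h(v,w)$, let $F=(\nabla_vh,-\nabla_wh)$. This field has type $(k,0)$ if $\nabla^2_{vw}h$ has rank at most $k$ at each point.

For example, $h(v,w)=\|v\|^2(1-\|w\|^2)$ on a product of unit balls has $\nabla^2_{vw}h=-4vw^\top$. Its plane of rotation is spanned by $(v,0)$ and $(0,w)$. As the profile varies, these planes cover the whole space, and the phase approaches $\pi/2$ as $\|w\|\to1$ with $v\ne0$. Adding the gradient of any $C^2$ convex function leaves the type equal to $(1,0)$.

\subsection{Combined Interactions}
The number of negative eigenvalues of a Hermitian matrix is subadditive. Hence a sum of fields of types $(k_1,\theta_1)$ and $(k_2,\theta_2)$ has type $(k_1+k_2,\max(\theta_1,\theta_2))$. Either family above can therefore be combined with an asymmetric interaction of full rank whose phases stay below a fixed $\theta<\pi/2$.

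\section{Conclusion}
\label{sec:conclusion}

For $C^1$, Lipschitz, strongly monotone games, a uniform bound on the number of Jacobian phases above some $\theta<\pi/2$ gives a global polynomial saving in the condition number. Among hereditary classes, this condition is also necessary, and it fails only for the class of all strongly monotone games. The instability of Nesterov's ODE under non-real eigenvalues therefore does not rule out acceleration by other methods.

Our constants are far too large for computation, and the best exponent remains open. We do not know whether games of type $(1,0)$ can be solved at cost $\kappa^{1/2+o(1)}\log(1/\varepsilon)$. It is also open whether a single-loop or decentralized method can attain a saving on these classes.

\section*{Use of Generative AI}
This manuscript, including its proofs, was written by an AI system. No numerical experiments were run.

\appendix
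\section*{Appendix: Proof of Lemma~\ref{lem:base}}

\begin{proof}
Let $\lambda=1/(4L)$, let $P$ project onto $V^\perp$, and let $\Pi_C$ be the projection onto $C$. For each $v$, the map $y\mapsto\Pi_C(v-\lambda A(y))$ is a $\frac12$-contraction of $C$. Its fixed point $\mathcal R(v)$ is the value at $v$ of the resolvent of $\lambda A$ plus the normal cone of $C$. By monotonicity, $\mathcal R$ is nonexpansive.

With $O(\log(2/\sigma))$ iterations, we find $y'\in C$ and $y=\Pi_C(v-\lambda A(y'))$, both within $\sigma^2R/100$ of $\mathcal R(v)$. For $v\in V$, put
\[
r=v-(I-P)\mathcal R(v),\qquad\tilde r=v-(I-P)y.
\]

Suppose first that $\|\tilde r\|\le\sigma R$. The projection inequality gives $\lambda\ip{A(y')}{u-y}\ge\ip{v-y}{u-y}$ for $u\in C$. Here $v-y=\tilde r-Py$, $\|u-y\|\le2R$ and $\|A(y)-A(y')\|\le2L\sigma R$. Therefore
\[
\ip{A(y)}{u-y}\ge-\frac{\ip{Py}u}\lambda+\frac{\|Py\|^2}\lambda-8\sigma LR^2-4\sigma LR^2.
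\]
Take $f=-Py/\lambda$ and $\gamma=\lambda\|f\|^2=|\ip fy|$. Then $(y,f,\gamma)$ is the required cut.

It remains to find $v\in V$ with $\|\tilde r\|\le\sigma R$. By Brouwer's theorem, $(I-P)\mathcal R$ has a fixed point $v^\star\in V$ with $\|v^\star\|\le R$. Nonexpansiveness gives $\ip r{v-v^\star}\ge\frac12\|r\|^2$. If $\|v\|\le2R$ and $\|\tilde r\|>\sigma R$, then $\|r\|\ge0.99\|\tilde r\|$ and
\[
\ip{\tilde r}{v-v^\star}\ge\tfrac12\|r\|^2-0.03\,\sigma^2R^2\ge\tfrac13\sigma R\,\|\tilde r\|.
\]
So the half-space $\{u\in V:\ip{\tilde r}{u-v}\le0\}$ contains the ball in $V$ of radius $\sigma R/3$ about $v^\star$.

Start with the body $V\cap\{\|u\|\le2R\}$ and test its centroid $v$. If $\|\tilde r\|>\sigma R$, intersect the body with the above half-space and repeat. By Gr\"unbaum's theorem \cite{grunbaum1960}, a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The small ball is never removed, and it has a fraction $(\sigma/6)^{\dim V}$ of the initial volume. Hence the search stops after $O(1+\dim V\log(6/\sigma))$ tests. If $V=\{0\}$, the first test succeeds.
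\end{proof}

\begin{thebibliography}{99}
\bibitem{nesterov1983} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol.~27, 1983.
\bibitem{su2016} W. Su, S. Boyd, and E. J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{paek2026} J. Paek, ``Bessel function analysis of Nesterov's ODE in $N$-player quadratic games,'' arXiv:2602.16982.
\bibitem{korpelevich1976} G. M. Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Ekonomika i Mat. Metody}, vol.~12, 1976.
\bibitem{zhang2022} J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Math. Program.}, vol.~194, 2022.
\bibitem{ochoa2025} D. E. Ochoa, M. Abdelgalil, and J. I. Poveda, ``On the instability of Nesterov's ODE under non-conservative vector fields,'' 2025.
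\bibitem{azizian2020} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, ``Accelerating smooth games by manipulating spectral shapes,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{chen2026} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, ``A new angle on matrix-vector complexity,'' arXiv:2611.31955.
\bibitem{beckermann2008} B. Beckermann and L. Reichel, ``The Arnoldi process and GMRES for nearly symmetric matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, 2008.
\bibitem{karmarkar2025} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving zero-sum games with fewer matrix-vector products,'' arXiv:2509.04426.
\bibitem{lee2026} J. Lee, E. K. Ryu, and C. Yun, ``Nesterov acceleration with operator decomposition,'' arXiv:2604.11105.
\bibitem{podlipnova2026} I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov, ``Optimal oracle complexity of saddle-point problems with nonlinear coupling,'' arXiv:2612.50851.
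\bibitem{fomin2026} I. Fomin and A. V. Gasnikov, ``Saddle-point problems with a low-dimensional block do not need accurate inner solves,'' arXiv:2609.32441.
\bibitem{wang2020} D. Wang, W. Chen, S. Z. Khong, and L. Qiu, ``On the phases of a complex matrix,'' \emph{Linear Algebra Appl.}, vol.~593, 2020.
\bibitem{brezis1975} H. Br\'ezis and F. E. Browder, ``Nonlinear integral equations and systems of Hammerstein type,'' \emph{Adv. Math.}, vol.~18, 1975.
\bibitem{nemirovsky1983} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{monteiro2010} R. D. C. Monteiro and B. F. Svaiter, ``On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean,'' \emph{SIAM J. Optim.}, vol.~20, 2010.
\bibitem{nemirovski2010} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, 2010.
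\bibitem{huang1999} Z. Huang, L. Khachiyan, and K. Sikorski, ``Approximating fixed points of weakly contracting mappings,'' \emph{J. Complexity}, vol.~15, 1999.
\bibitem{maurey1976} B. Maurey and G. Pisier, ``S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach,'' \emph{Studia Math.}, vol.~58, 1976.
\bibitem{nemirovski2004} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol.~15, 2004.
\bibitem{grunbaum1960} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\end{thebibliography}

\end{document}
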